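# A Randomized Surplus Algorithm for Global Optimization of Nonconvex Resource Allocation Over Dynamic Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $n$ anonymous agents that share $m$ indivisible resources. Each agent takes at most $\Delta$ units and has an arbitrary cost in $[0,1]$, which may be nonconvex and may couple the resources. The agents communicate synchronously over a jointly strongly connected digraph that does not react to their random choices, and they can address their outgoing links separately. We give a randomized nonnegative-surplus algorithm that never exceeds the budget, uses no global knowledge of the network, and converges in probability to the set of global minimizers. After a transient polynomial in $\log n$ and in two push-sum parameters of the network, the expected excess cost per agent at round $k$ is $O(1/\log k)$. It is $O(k^{-c/B})$ if the costs are multiples of $1/B$. All constants depend only on $m$ and $\Delta$. For fixed $m$, $\Delta$ and $B$, an exact global minimizer is therefore reached with high probability in time polynomial in $n$ and the push-sum parameters.**

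***Index Terms*—Distributed optimization, nonconvex resource allocation, simulated annealing, logarithmic Sobolev inequality.**

## I. Introduction

In a resource allocation problem, agent $i$ receives a bundle $x_i$ of resources and incurs a cost $F_i(x_i)$. The agents wish to minimize $\sum_iF_i(x_i)$ within a common budget. Convexity often fails in practice. Generators have start-up costs and prohibited operating zones, and a computing job is useless unless it obtains processors and memory together.

Xu *et al.* [1] solved the strongly convex problem with independent resources over time-varying digraphs. Their agents circulate the unassigned resource as a nonnegative surplus. As a result, the budget is never exceeded and all gains can be chosen locally. They named nonconvex costs and coupled resources as directions for further work. We ask whether these two advantages can be kept while a *global* minimizer of a nonconvex, coupled problem is found, and how long this takes.

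Earlier methods give up part of this goal.

- Gradient methods on unbalanced digraphs assume convexity [2] or reach critical points and local minima [3].
- Distributed annealing [4] reaches global minima of smooth unconstrained problems over random undirected graphs, with no rate. In the classical theory of annealing [5], the admissible cooling speed depends on the global cost landscape.
- Decomposition methods for mixed-integer allocation [6], [7] use a coordinator or a fixed undirected graph. They tighten and convexify the problem, and their suboptimality bounds do not vanish.
- Constraint exchange [8] can be exact on time-varying digraphs, but every agent works with the decision vector of the whole network.
- Fast convergence of log-linear learning is known for games with a bounded number of player populations [9], [10]. There the players observe payoffs determined by the global state.

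This paper develops an algorithm in which surplus units move at random, push-sum weights [11], [12] move with them, and each agent randomly selects a bundle from the units it holds. A message consists of $m$ integers and one weight. For costs in $[0,1]$ on bundles of at most $\Delta$ units, we prove two results.

1. At any fixed temperature, the allocation converges geometrically to a Gibbs law that does not depend on the graph sequence. Apart from the push-sum parameters, the mixing time depends on $n$ only through $\log^2n$ (Theorem 2).
2. One cooling schedule, determined by $m$ and $\Delta$, reaches the global minimum on every jointly strongly connected digraph sequence. For costs with a bounded number of equally spaced levels, the error decays polynomially, with an exponent independent of $n$ and of the network (Theorem 1).

To our knowledge, these are the first global optimality guarantees for an always-feasible nonconvex allocation algorithm with messages of fixed dimension over dynamic digraphs.

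Several tools come from elsewhere. The equilibrium has the product form familiar from queueing networks [13]. Entropy decay for conservative particle systems goes back to Lu and Yau [14]. The closest results [15], [16] concern one species on the complete graph, with identical or increasing rates, so they do not apply here. We pass from variance to entropy by the method of Anari *et al.* [17]. We use the Steinitz lemma as in integer programming [18], and we swap coordinates of two samples as in knapsack sampling [19]. Our Lyapunov function is in the spirit of hypocoercivity [20]. The main new steps are a variance bound that holds for all costs (Lemma A.2) and an entropy counterpart of the consensus-error recursion (Lemma 3).

The results have the following limits. Unlike [1], we need randomization, a round counter, and separately addressable outgoing links. Section VI shows that randomization cannot be avoided. The constants grow very quickly with $m$ and $\Delta$, and the push-sum parameters can be exponential in $n$ on badly unbalanced digraphs. For fixed $m$ and $\Delta$, a central planner could solve the problem by dynamic programming, so the difficulty addressed here lies in the information structure.

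Section II formulates the problem, Section III gives the algorithm, and Section IV proves convergence. Section V treats equality constraints and divisible resources, Section VI gives an example, and Section VII concludes. Technical proofs are in the Appendix.

*Notation:* Let $\mathbb N=\{0,1,\dots\}$. The order $\preceq$ is componentwise and $e_h$ is a unit vector. For $a,z\in\mathbb N^m$, put $|a|=\sum_ha_h$ and $a!=\prod_ha_h!$. Put $(z)_a=z!/(z-a)!$ if $a\preceq z$, and $(z)_a=0$ otherwise. The letters $C$ and $c$ denote positive computable constants that **depend only on $m$ and $\Delta$**. They may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Preliminaries for Graphs

Let $\mathcal G(k)$, $k\ge0$, be digraphs on $\mathcal V=\{1,\dots,n\}$, where $n\ge2$. The sequence is *jointly strongly connected* if, for some $K$, any $K$ consecutive digraphs have a strongly connected union. Write $\mathcal N_i^-(k)$ for the out-neighbors of $i$ and $d_i^-(k)$ for their number.

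Let $P_{ij}(k)=1/(d_i^-(k)+1)$ for $j\in\{i\}\cup\mathcal N_i^-(k)$, and $P_{ij}(k)=0$ otherwise. The push-sum weights are the row vectors
$$w(0)=(1,\dots,1),\qquad w(k+1)=w(k)P(k).$$
Thus $p(k)=w(k)/n$ is a probability vector.

The two *push-sum parameters* are $1/\delta$ and $\tau$. Here $\delta=\inf_{i,k}w_i(k)$, and $\tau$ is the least positive integer such that
$$[P(k)\cdots P(k+\tau-1)]_{ij}\ge\tfrac34\,p_j(k+\tau)\quad\text{for all }i,j,k.\tag{1}$$
We abbreviate
$$\ell=\log(2n/\delta),\qquad T=\tau^2\ell^2/\delta .$$

*Remark 1:* Under joint strong connectivity, every product of $(n-1)K$ consecutive matrices has all entries at least $n^{-(n-1)K}$. Hence $\delta>0$, and the rows of longer products approach one another at a uniform geometric rate. The vector $p(k+\tau)$ is an average of the rows in (1), so $\tau<\infty$. For regular digraphs, $\delta=1$ and $\tau$ is polynomial in $n$ and $K$ [12]. If in addition the second singular values of the $P(k)$ are bounded away from one, then $T=O(\log^4n)$. ▲

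### B. Preliminaries for Entropy

All measures below live on finite sets. We write $D(\mu\|\rho)$ for relative entropy and $\operatorname{Ent}_\rho f=\mathbb E_\rho[f\log(f/\mathbb E_\rho f)]$. The symbol $\operatorname{Ent}_If$ denotes entropy in the coordinates $I$, conditional on the others. Marginals are written $\mu_i$.

Besides the chain rule, data processing and Pinsker's inequality, we use
$$\mathbb E_\mu g\le D(\mu\|\rho)+\log\mathbb E_\rho e^g,\tag{2}$$
$$\operatorname{Ent}_\rho f\le\big(2+\log(1/\min\rho)\big)\operatorname{Var}_\rho\sqrt f.\tag{3}$$
For a product law $\rho$ we also have
$$\sum_iD(\mu_i\|\rho_i)\le D(\mu\|\rho),\qquad \operatorname{Ent}_\rho f\le\sum_i\mathbb E_\rho\operatorname{Ent}_if.\tag{4}$$
See [21, Ch. 4] for (2) and (4). Inequality (3) follows from [22, Theorem A.1].

For nonnegative measures of any mass, the Hellinger metric is defined by $\mathsf H(\mu,\nu)^2=\sum(\sqrt\mu-\sqrt\nu)^2$. Its square is jointly convex, and Markov kernels do not increase it. For probability measures, $\mathsf H^2\le D$.

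### C. Nonconvex Resource Allocation Problem

Let $\mathcal A=\{a\in\mathbb N^m:|a|\le\Delta\}$ be the set of bundles, where $\Delta\ge1$ is an integer. The problem is
$$\text{minimize }F(x)=\sum_{i=1}^nF_i(x_i)\quad\text{subject to}\quad x_i\in\mathcal A,\quad S(x):=d-\sum_ix_i\succeq0.\tag{5}$$
Its optimal value is $F^*$.

*Assumption 1:* The functions $F_i:\mathcal A\to[0,1]$ are arbitrary. The budget $d\in\mathbb N^m$ satisfies $d_h\le n\Delta$ for each $h$. ▲

*Assumption 2:* The sequence $\mathcal G(k)$ is jointly strongly connected. It is fixed in advance but unknown to the agents. In round $k$, agent $i$ knows $k$ and $d_i^-(k)$ and can send a separate message on each outgoing link. ▲

No allocation can use more than $n\Delta$ units, so larger budgets are of no interest. For a positive integer $B$, we call the costs *$B$-level* if all their values are multiples of $1/B$.

## III. Randomized Nonnegative-Surplus Algorithm

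Agent $i$ stores a bundle $x_i\in\mathcal A$, a surplus $s_i\in\mathbb N^m$, and its weight $w_i$. We call $z_i=x_i+s_i$ its *holding*. The only design parameter is the inverse temperature $\beta(k)\ge0$.

**Algorithm 1**

*Initialization:* Set $w_i(0)=1$. Take any bundles and surpluses with $\sum_i(x_i(0)+s_i(0))=d$.

*Update of agent $i$ in round $k$:*

1. *Transport.* Send each unit of $s_i(k)$, independently, to a uniformly random member of $\{i\}\cup\mathcal N_i^-(k)$. Send the weight $w_i(k)/(d_i^-(k)+1)$ to every member of this set.
2. *Collection.* Let $w_i(k+1)$ be the total weight received. Let $z_i$ be $x_i(k)$ plus the units received. Both include what $i$ sent to itself.
3. *Selection.* Draw $x_i(k+1)=a\in\mathcal A$ with probability proportional to
$$e^{-\beta(k)F_i(a)}\,\frac{(z_i)_a}{w_i(k+1)^{|a|}},\tag{6}$$
and set $s_i(k+1)=z_i-x_i(k+1)$.

Units are conserved, and (6) vanishes unless $a\preceq z_i$. This gives the following.

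*Lemma 1:* In every execution, $s_i(k)\succeq0$ and $\sum_i(x_i(k)+s_i(k))=d$. In particular, every $x(k)$ is feasible for (5). ▲

*Remark 2:* For large holdings, (6) is approximately $\exp(-\beta[F_i(a)+\lambda_i^\top a])$, where $\lambda_{ih}=\beta^{-1}\log(w_i/z_{ih})$. Local scarcity thus plays the part of the multiplier in [1], and no price is transmitted. ▲

## IV. Convergence Analysis

**Theorem 1:** There is a constant $\alpha=\alpha(m,\Delta)>0$ with the following property. Let Assumptions 1 and 2 hold, and run Algorithm 1 with $\beta(0)=0$ and $\beta(k)=\alpha\lfloor\log_2k\rfloor$ for $k\ge1$. Then for all $k\ge CT^2$,
$$\mathbb EF(x(k))-F^*\le\frac{Cn}{\log k}.$$
Hence the probability that $x(k)$ is a global minimizer tends to one. If the costs are $B$-level, then for all $k\ge CT^2$,
$$\mathbb EF(x(k))-F^*\le Cn\,k^{-c/B},\qquad \Pr[F(x(k))\ne F^*]\le CBn\,k^{-c/B}.\quad▲$$

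For $B$-level costs, $x(k)$ is therefore exactly optimal with probability at least $1-\varepsilon$ at each round $k\ge CT^2+(CBn/\varepsilon)^{CB}$. The agents need not know $n$, $K$, $\tau$, $\delta$ or $B$.

The theorem rests on an analysis at constant $\beta$. Let $\Omega$ be the set of states $(x,s)$ with $\sum_i(x_i+s_i)=d$. Put $\psi(S)=n^{|S|}/S!$ for $S\succeq0$, and $\psi(S)=0$ otherwise. Define
$$\pi(x)=\frac1Ze^{-\beta F(x)}\psi(S(x)),\qquad \Pi_k(x,s)=\frac1Z\prod_ie^{-\beta F_i(x_i)}\frac{w_i(k)^{|s_i|}}{s_i!},\tag{7}$$
where $Z$ normalizes $\pi$.

By the multinomial theorem, $\Pi_k$ is a probability law on $\Omega$. Under it, $x$ has law $\pi$, and given $x$ the surplus units are placed independently with law $p(k)$. Neither $\pi$ nor $Z$ depends on the graphs. Let $\mu_k$ be the law of $(x(k),s(k))$ and put $D_k=D(\mu_k\|\Pi_k)$.

**Theorem 2:** Let Assumptions 1 and 2 hold, and let $\beta(k)=\beta$ for $k_0\le k<k_0+t$. Then for any law $\mu_{k_0}$ on $\Omega$,
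$$D_{k_0+t}\le Cn(\beta+\ell)\exp\Big(-\frac{\delta\,t}{Ce^{C\beta}\tau^2\ell}\Big).\quad▲$$

We need four lemmas, which are proved in the Appendix. In all of them $\beta$ is constant. Let $Q_k$ be the Markov kernel of steps 1 and 2, and let $U_k$ be that of step 3.

*Lemma 2:* We have $\Pi_kQ_k=\Pi_{k+1}$, and $U_k$ redraws the state from $\Pi_{k+1}$ conditioned on all holdings. Consequently $\mu_{k+1}/\Pi_{k+1}$ is a function of the holdings, and
$$0\le D(\mu_kQ_k\|\mu_{k+1})\le D_k-D_{k+1}.\quad▲$$

We next define a substitute for the disagreement of prices. Let $\Omega'$ be the set of states whose total is $d-e_h$ for some $h$, so that one unit is missing. Formula (7) and the kernels $Q_k,U_k$ also make sense on $\Omega'$. For $\xi\in\Omega'$, let $\xi\oplus i\in\Omega$ be obtained by adding the missing unit to the surplus of agent $i$.

For a law $\mu$ on $\Omega$, define
$$\hat\mu(\xi,i)=s_{ih}(\xi\oplus i)\,\mu(\xi\oplus i),$$
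where $h$ is the missing resource. This is the reduced Campbell measure of point process theory. It marks each surplus unit in turn and records its position $i$ together with the rest $\xi$ of the state. Its mass is at most $|d|$. If $\mu=f\Pi_k$, then (7) gives
$$\hat\mu(\xi,i)=\Pi_k(\xi)\,w_i(k)\,f(\xi\oplus i).\tag{8}$$

The *disagreement* at time $k$ is
$$v_k=\min_\sigma\mathsf H\big(\hat\mu_k,\sigma\otimes p(k)\big),$$
where $\sigma$ ranges over nonnegative measures on $\Omega'$. The next lemma shows that the network contracts the disagreement, up to an error paid for by the decrease of entropy.

*Lemma 3:* $v_{k+\tau}^2\le\frac12v_k^2+2m\Delta\tau\,(D_k-D_{k+\tau})$. ▲

In a convex problem, agreement of prices implies optimality. The following counterpart needs no convexity.

*Lemma 4:* If $\mu_k/\Pi_k$ is a function of the holdings, then $D_k\le\Theta v_k^2$, where $\Theta=Ce^{C\beta}\ell/\delta\ge1$. ▲

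*Lemma 5:* For $\beta>0$ we have $\mathbb E_\pi F-F^*\le Cn/\beta$. For $B$-level costs, $\mathbb E_\pi F-F^*\le Cne^{-c\beta/B}$. ▲

*Proof of Theorem 2:* Put $\Psi_k=D_k+v_k^2/(4m\Delta\tau)$. Lemma 3 can be written as
$$\Psi_{k+\tau}+\frac{v_{k+\tau}^2}{4m\Delta\tau}\le\Psi_k.$$
By Lemmas 2 and 4, the second term on the left is at least $\Psi_{k+\tau}/(1+4m\Delta\tau\Theta)$. Therefore
$$\Psi_{k+\tau}\le e^{-1/(C\tau\Theta)}\Psi_k.\tag{9}$$

Taking $\sigma=0$ gives $v_{k_0}^2\le|d|\le mn\Delta$. Also $Z\le|\mathcal A|^ne^{mn}$, and $Z\,\Pi_{k_0}\ge e^{-\beta n}\delta^{|d|}/d!$ on $\Omega$. Since $D_{k_0}\le\log(1/\min_\Omega\Pi_{k_0})$, we obtain $\Psi_{k_0}\le Cn(\beta+\ell)$. Apply (9) $\lfloor t/\tau\rfloor$ times, and use the monotonicity of $D_k$ for the remaining rounds. ■

*Proof of Theorem 1:* Let $C_1\ge1$ be the constant of Theorem 2, and define $\alpha$ by $e^{C_1\alpha}=2^{1/4}$. Let $2^{j+1}\le k<2^{j+2}$, and put $k'=2^{j+1}$ and $\beta=\alpha j$. We display the inverse temperature as a superscript.

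The $2^j$ rounds before $k'$ all use $\beta$. Theorem 2 gives
$$D(\mu_{k'}\|\Pi_{k'}^\beta)\le C_1n(\alpha j+\ell)\exp\big(-2^{3j/4}\ell/(C_1T)\big).$$
Suppose that $k\ge4C_2^2T^2$, so that $2^{j/2}\ge C_2T$. The exponential is then at most $\exp(-(C_2/C_1)2^{j/4}\ell)$. Since $n\le e^\ell$ and $\ell\ge1$, a large enough constant $C_2$ makes the whole bound at most $4^{-j-2}\le k^{-2}$. By Pinsker's inequality,
$$\mathbb EF(x(k'))\le\mathbb E_{\pi^\beta}F+n/k.$$

From $k'$ to $k$ the algorithm uses $\beta+\alpha$. For every time $t$, (7) gives
$$D(\mu_t\|\Pi_t^{\beta+\alpha})=D(\mu_t\|\Pi_t^\beta)+\alpha\,\mathbb EF(x(t))+\log(Z^{\beta+\alpha}/Z^\beta).$$
By Lemma 2, the left side is nonincreasing on $[k',k]$. The last term does not depend on $t$. It follows that
$$\mathbb EF(x(k))\le\mathbb EF(x(k'))+k^{-2}/\alpha\le\mathbb E_{\pi^\beta}F+Cn/k.$$
Since $\beta\ge c\log k$, Lemma 5 gives both bounds on the expectation. The statements about probabilities follow from Markov's inequality, because the feasible set is finite and a nonoptimal $B$-level cost is at least $F^*+1/B$. ■

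Combining Theorem 2, Lemma 5 and Pinsker's inequality at a constant temperature gives one more consequence.

*Corollary 1:* Let Assumptions 1 and 2 hold and let $0<\varepsilon\le1$. With $\beta=C/\varepsilon$, from any state and any starting time, the expected cost is at most $F^*+\varepsilon n$ after $e^{C/\varepsilon}T$ or more rounds. ▲

## V. Local Constraints, Equality Constraints, and Divisible Resources

Algorithm 1 needs no separate initialization phase. The agents may start with $x_i(0)=0$ and with the supply placed anywhere as surplus. Other constraints can be handled by changing the costs locally. Let $L=(2m\Delta+1)^m$.

*Corollary 2:* Let Assumptions 1 and 2 hold. Add to (5) the constraints $x_i\in X_i$, where $0\in X_i\subseteq\mathcal A$. Optionally add $\sum_ix_i=d$, and assume that the problem remains feasible. After a local change of costs, the algorithm of Theorem 1 yields $y_i(k)\in X_i$ with $\sum_iy_i(k)\preceq d$ for every $k$. The probability that $y(k)$ fails to be an optimal solution tends to zero. For $B$-level costs and $k\ge CT^2$, it is at most $CBnk^{-c/B}$. ▲

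*Proof:* For the local constraints, use the costs
$$\bar F_i(a)=\min\{F_i(y):y\in X_i,\ y\preceq a\},$$
and let $y_i(k)$ attain this minimum at $a=x_i(k)$. The optimal value is unchanged, and $F(y(k))=\bar F(x(k))$.

For the equality constraint, first replace $F_i(a)$ by $F_i(a)+(L+1)(\Delta-|a|)$. Up to a constant, this adds $(L+1)|S(x)|$ to the total cost. Let $x$ and $x'$ satisfy the local constraints, with $0\ne S(x)\succeq0$ and $S(x')=0$. By Lemma A.1(b), some group of at most $L$ agents can switch from $x$ to $x'$ so that $S$ stays nonnegative and $|S|$ decreases. The original cost rises by at most $L$, so the new cost falls. Every minimizer of the new cost thus has $S=0$. Divide the costs by $1+(L+1)\Delta$ and apply Theorem 1. ■

*Corollary 3:* Let $F_i:[0,1]^m\to[0,1]$ be continuous. Let $d\in[0,n]^m$, with each $d_h$ initially held by one agent, and let Assumption 2 hold. A staged version of Algorithm 1, with parameters depending only on $m$, outputs feasible allocations whose cost converges in mean to
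$$F^*=\min\Big\{\sum_iF_i(y_i):\ y_i\in[0,1]^m,\ \sum_iy_i\preceq d\Big\}.\quad▲$$

*Proof:* In stage $r$, use units of size $2^{-r}$, the budget $\lfloor2^rd\rfloor$, and $\Delta=m2^r$. Use the costs $\bar F_i$ for the local sets $\{0,\dots,2^r\}^m$. Between stages, all holdings become surplus, each unit is halved, and the holder of $d_h$ releases its next binary digit.

Apply Corollary 1 with $\varepsilon=1/r$. It requires $N_rT$ rounds, where $N_r$ depends only on $m$ and $r$. Let stage $r$ last $\lceil rN_r\rceil$ rounds. At any time, output the allocation from the end of the last completed stage, or zero during the first stage.

Rounding an optimizer down to the grid preserves feasibility. Hence for $r\ge T$ the expected cost is at most $F^*+n\omega(2^{-r})+n/r$, where $\omega$ is a common modulus of continuity of the $F_i$ in the sup-norm. ■

## VI. An Illustrative Example

Take a directed ring with $n$ even, and let $m=1$, $\Delta=2$ and $d=n$. Let $F_i(0)=F_i(1)=1$ and $F_i(2)=0$, and give each agent one unit. The optimum $n/2$ is attained when half of the agents take two units each.

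Under any deterministic anonymous algorithm, all agents remain in identical states. Every feasible allocation that it produces therefore costs $n$.

On this ring, $\delta=1$ and the second singular value of $P$ is $\cos(\pi/n)$, so $\tau=O(n^2\log n)$. Theorem 1 with $B=1$ shows that Algorithm 1 is exactly optimal with probability at least $1-1/n$ after polynomially many rounds.

## VII. Conclusion

A nonnegative surplus, moved at random alongside push-sum weights, solves nonconvex and coupled allocation problems globally without ever exceeding the budget. For fixed $m$ and $\Delta$, the cooling schedule and the exponent of convergence do not depend on the network. We do not know whether similar bounds hold when agents can only broadcast. Reducing the dependence of the constants on $m$ and $\Delta$ to a practical size also remains open.

## Appendix

Throughout, $\Lambda=e^\beta$.

*Proof of Lemma 2:* Transport leaves $x$ unchanged and moves the surplus units independently according to $P(k)$. The description following (7) therefore gives $\Pi_kQ_k=\Pi_{k+1}$.

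Conditioned on the holdings, $\Pi_{k+1}$ is a product over agents, both on $\Omega$ and on $\Omega'$. In it, $x_i=a$ has weight $e^{-\beta F_i(a)}w_i(k+1)^{|z_i-a|}/(z_i-a)!$, which is proportional to (6). This identifies $U_k$. With $\nu=\mu_kQ_k$, data processing and the chain rule give
$$D_k\ge D(\nu\|\Pi_{k+1})=D(\nu\|\mu_{k+1})+D_{k+1}.\quad■$$

*Proof of Lemma 3:* Put $\nu=\mu_kQ_k$ and $\nu'=\mu_{k+1}$.

*Step 1: One round.* A marked unit moves independently of the other units, so $\hat\nu=\hat\mu_k(Q_k\otimes P(k))$. We compare $\hat\nu(U_k\otimes\mathrm{Id})$ with $\hat\nu'$.

Group the pairs $(\xi,i)$ into cells $(z,i,h)$, where $z$ lists the holdings of $\xi\oplus i$ and $h$ is the missing resource. On each cell, both measures are proportional to $\Pi_{k+1}(\xi)$. For the first this is the description of $U_k$, and for the second it follows from (8) and Lemma 2. Their masses on the cell are $\nu(z)\mathbb E_\nu[s_{ih}\mid z]$ and $\nu(z)\mathbb E_{\nu'}[s_{ih}\mid z]$. Their squared Hellinger distance is therefore
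$$\sum_z\nu(z)\sum_{i,h}\Big(\sqrt{\mathbb E_\nu[s_{ih}\mid z]}-\sqrt{\mathbb E_{\nu'}[s_{ih}\mid z]}\Big)^2.$$

Given $z$, we can write $s_{ih}=\max(z_{ih}-\Delta,0)+y$ with $0\le y\le\Delta$. Dropping the common constant can only increase the difference of the square roots. By the reverse triangle inequality in the Euclidean norm, the term $(i,h)$ is then at most
$$\Delta\,\mathsf H\big(\nu_i(\cdot|z),\nu'_i(\cdot|z)\big)^2\le\Delta\,D\big(\nu_i(\cdot|z)\,\|\,\nu'_i(\cdot|z)\big).$$
The law $\nu'(\cdot|z)$ is a product, so (4) bounds the whole sum by $m\Delta D(\nu\|\nu')$. By Lemma 2,
$$\mathsf H\big(\hat\mu_{k+1},\,\hat\mu_k(Q_kU_k\otimes P(k))\big)^2\le m\Delta(D_k-D_{k+1}).\tag{10}$$

*Step 2: One window.* Let $N$ be the product of the kernels $Q_tU_t$ on $\Omega'$ for $k\le t<k+\tau$, and let $\Phi$ be the matrix in (1). By (10), contraction under kernels, the triangle inequality and Cauchy–Schwarz,
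$$\mathsf H\big(\hat\mu_{k+\tau},\,\hat\mu_k(N\otimes\Phi)\big)\le\sqrt{m\Delta\tau(D_k-D_{k+\tau})}.$$

Put $p'=p(k+\tau)$. By (1), $\Phi=\frac34\mathbf 1p'+\frac14\Phi'$, where $\Phi'$ is stochastic and $p(k)\Phi'=p'$. Thus for some measure $\sigma'$,
$$\hat\mu_k(N\otimes\Phi)=\tfrac34\,\sigma'\otimes p'+\tfrac14\,\hat\mu_k(N\otimes\Phi').$$
Let $\sigma$ attain $v_k$. By convexity and contraction, the squared distance of this measure from $(\frac34\sigma'+\frac14\sigma N)\otimes p'$ is at most $v_k^2/4$. Hence
$$v_{k+\tau}\le\tfrac12v_k+\sqrt{m\Delta\tau(D_k-D_{k+\tau})}.$$
Squaring completes the proof. ■

The proof of Lemma 4 requires four auxiliary lemmas.

*Lemma A.1:* Let $L=(2m\Delta+1)^m$.

(a) Every finite zero-sum family of vectors in $\{-\Delta,\dots,\Delta\}^m$ can be partitioned into zero-sum blocks of size at most $L$.

(b) Let $x$ and $x'$ be feasible for (5). The agents at which they differ can be partitioned into groups of size at most $L$ with the following property. Switching any one group from $x$ to $x'$ leaves $S$ componentwise between $S(x)$ and $S(x')$. ▲

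*Proof:* (a) The Steinitz lemma [23] states that a zero-sum family of vectors of norm at most $\Delta$ in an $m$-dimensional normed space can be ordered so that all partial sums have norm at most $m\Delta$. Use the sup-norm, so that the partial sums take at most $L$ values. If the family has $N>L$ members, two of the partial sums with indices $0,\dots,N-1$ coincide. This splits the family into two smaller zero-sum families, and we conclude by induction.

(b) Apply (a) to the nonzero vectors $x'_i-x_i$ together with, for each $h$, $|S_h(x')-S_h(x)|$ copies of $\operatorname{sgn}(S_h(x')-S_h(x))e_h$. Switching the agents of one block changes $S$ by the sum of the added unit vectors in that block. ■

For $I\subseteq\mathcal V$ and $0\preceq d'\preceq d$, define
$$\pi_{I,d'}(x_I)\propto\prod_{j\in I}e^{-\beta F_j(x_j)}\ \psi\Big(d'-\sum_{j\in I}x_j\Big).$$
Conditioning $\pi$ on the bundles outside $I$ gives a law of this form. A *tilt* of a law is obtained by multiplying it by $\prod_ju_j(x_j)$, with all $u_j>0$, and normalizing.

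*Lemma A.2:* There is a positive integer $\gamma=\gamma(m,\Delta)$ such that every tilt $\rho$ of every $\pi_{I,d'}$ satisfies
$$\operatorname{Var}_\rho\sum_j\phi_j(x_j)\le\gamma\sum_j\operatorname{Var}_\rho\phi_j(x_j)$$
for all functions $\phi_j$. ▲

*Proof:* It suffices to treat an arbitrary product law on finitely many copies of $\mathcal A$, conditioned on $\sum_jx_j=d'$. To see this, add for each $h$ a number $N$ of auxiliary agents, with weight $1$ on $0$, weight $n/N$ on $e_h$, and $\phi_j=0$. Since $\binom Nr(n/N)^r\to n^r/r!$, the law of the original agents tends to $\rho$ as $N\to\infty$.

*Step 1: Reduction to signs.* Take independent samples $x,x'$ and condition on all unordered pairs $\{x_j,x'_j\}=\{a_j,a'_j\}$. For each $j$ with $a_j\ne a_j'$, let $\epsilon_j=1$ if $x_j=a_j$, and $\epsilon_j=-1$ otherwise. Swapping $x_j$ and $x'_j$ does not change the product of the weights. Hence $\epsilon$ is uniform on the solutions of $\sum_j\epsilon_j(a_j-a'_j)=0$. We claim that for all real $t_j$,
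$$\mathbb E\Big(\sum_j\epsilon_jt_j\Big)^2\le C\sum_jt_j^2.\tag{11}$$
The lemma follows by taking $t_j=\phi_j(a_j)-\phi_j(a'_j)$ and averaging over the pairs.

*Step 2: Class sums.* Sort the indices into classes according to the value $u=a_j-a'_j$. There are at most $C$ classes. Let $N_u$ be the size of class $u$ and $Y_u$ the sum of its signs. Then
$$\Pr[Y=y]\propto\prod_u\binom{N_u}{(N_u+y_u)/2}$$
on the set of *admissible* $y$, namely those with $|y_u|\le N_u$, $y_u\equiv N_u \pmod 2$ and $\sum_uy_uu=0$.

Apply Lemma A.1(a) to the family with $|y_u|$ copies of $\operatorname{sgn}(y_u)u$ for each class. This writes $y$ as a sum of integer vectors $g$ with $\sum_ug_uu=0$ and $\|g\|_1\le L$. Each nonzero entry of each $g$ has the sign of the corresponding entry of $y$. Let $G=G(m,\Delta)$ bound the number of possible vectors $g$.

Fix a class $u$ and an integer $r\ge1$. If $|y_u|\ge2rLG$, then some $g$ with $g_u\ne0$ occurs at least $2r$ times. The vector $y'=y-2rg$ is admissible. No entry has grown in absolute value, and $|y'_u|\le|y_u|-2r$.

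For $q\ge0$, replacing $q$ by $q+2$ multiplies $\binom N{(N+q)/2}$ by
$$\frac{N-q}{N+q+2}\le\exp\Big(-\frac{(q+2)^2-q^2}{2(N+1)}\Big).$$
Since $y_u^2-(y_u')^2\ge4r^2$, it follows that $\Pr[Y=y]\le e^{-r^2/N_u}\Pr[Y=y']$. Each $y'$ arises from at most $G$ vectors $y$. Therefore
$$\Pr[|Y_u|\ge2rLG]\le Ge^{-r^2/N_u},$$
and summing these tails gives $\mathbb EY_u^2\le CN_u$.

*Step 3: Proof of (11).* The signs within a class are exchangeable. Their second-moment matrix has the eigenvalue $\mathbb EY_u^2/N_u\le C$ on constant vectors, and an eigenvalue at most $2$ on the orthogonal complement. This proves (11) within each class. Cauchy–Schwarz over the classes proves it in general. ■

*Lemma A.3:* Let $\rho=\pi_{I,d'}$ and let $\mu=f\rho$ be a probability law. Then
$$\sum_{i\in I}D(\mu_i\|\rho_i)\le\gamma D(\mu\|\rho).\tag{12}$$
Moreover, with $M=C\Lambda^C\ge1$, every $i\in I$ satisfies
$$D(\mu_i\|\rho_i)\le2\,\mathbb E_\rho\operatorname{Ent}_if+\frac MnD(\mu\|\rho).\quad▲\tag{13}$$

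*Proof:* By continuity we may assume $f>0$.

*Step 1: Proof of (12), following [17].* For positive functions $u_j$, put $\Gamma(u)=\log\mathbb E_\rho\prod_ju_j(x_j)^{1/\gamma}$. Its second derivative in a direction $\dot u$ is
$$\gamma^{-2}\operatorname{Var}\sum_j\phi_j-\gamma^{-1}\sum_j\mathbb E\phi_j^2,\qquad\phi_j=\dot u_j/u_j,$$
with moments taken under a tilt of $\rho$. By Lemma A.2, $\Gamma$ is concave. Its tangent at $u\equiv1$ gives $\Gamma(u)\le\gamma^{-1}\sum_j(\mathbb E_\rho u_j-1)$, which vanishes for $u_j=\mu_j/\rho_j$. Now apply (2) with $g=\gamma^{-1}\sum_j\log u_j$.

*Step 2: Reduction of (13).* Let $R=d'-\sum_{j\in I\setminus\{i\}}x_j$, so that $0\preceq R\preceq d'$. Given the other bundles, $x_i=a$ has $\rho$-probability
$$\kappa_a(R)=\frac{r_aq_a(R)}{\sum_{b\in\mathcal A}r_bq_b(R)},\qquad q_a(R)=\frac{(R)_a}{n^{|a|}},\qquad r_a=e^{-\beta(F_i(a)-F_i(0))}.$$
Here $q_a\le\Delta^\Delta$ and $\Lambda^{-1}\le r_a\le\Lambda$. The denominator lies in $[1,C\Lambda]$.

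Put $\tilde\mu(a)=\mathbb E_\mu\kappa_a(R)$. Convexity gives $D(\mu_i\|\tilde\mu)\le\mathbb E_\rho\operatorname{Ent}_if$. Applying (2) to $\log(\tilde\mu/\rho_i)$, with reference law $\tilde\mu$, gives
$$D(\mu_i\|\rho_i)\le2D(\mu_i\|\tilde\mu)+\sum_{a\in\mathcal A,\ a\preceq d'}\frac{(\mathbb E_\mu\kappa_a-\mathbb E_\rho\kappa_a)^2}{\rho_i(a)}.\tag{14}$$

*Step 3: The numerators in (14).* Consider a unit change of $R_h$ inside the box $0\preceq R\preceq d'$. Coordinates with $d'_h=0$ can be ignored. The function $q_a$ is unchanged if $a_h=0$. Otherwise it changes by at most
$$a_h\frac{(d'-e_h)_{a-e_h}}{n^{|a|}}\le C\min\{q_a(d')/d'_h,\ 1/n\}.$$
The denominator of $\kappa_a$ therefore changes by at most $C\Lambda/n$. Using $d'_h\le n\Delta$, we find that $\kappa_a$ changes by at most
$$\theta_h=C\Lambda^2\min\{q_a(d')/d'_h,\ 1/n\}.$$
In particular, $\theta_h^2d'_h\le C\Lambda^4q_a(d')/n$.

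Under every tilt of $\rho$, Lemma A.2 gives $\operatorname{Var}R_h\le\gamma\sum_j\mathbb Ex_{jh}^2\le\gamma\Delta d'_h$. Multiplication by $e^{tR_h}$ is a tilt, so
$$\mathbb E_\rho e^{t(R_h-\mathbb E_\rho R_h)}\le e^{\gamma\Delta d'_ht^2/2}.$$
Let $R'$ be an independent copy of $R$. By Jensen's inequality and symmetry,
$$\mathbb E_\rho e^{t(\kappa_a-\mathbb E_\rho\kappa_a)}\le\mathbb E\cosh\Big(t\sum_h\theta_h|R_h-R'_h|\Big)\le\max_h\mathbb E\cosh\big(tm\theta_h(R_h-R'_h)\big)\le e^{C\Lambda^4q_a(d')t^2/n}.$$
Apply (2) and optimize over $t$. The numerator in (14) is then at most $C\Lambda^4q_a(d')D(\mu\|\rho)/n$.

*Step 4: The denominators in (14).* Let $Z_b$ be the normalizing sum of $\pi_{I\setminus\{i\},b}$, and let $b_h\ge1$. Under this law, the expected unused amount of resource $h$ is $nZ_{b-e_h}/Z_b$, because $S_h\psi(S)=n\psi(S-e_h)$. Removing one unit from both $x_j$ and $b$ shows that $\Pr[x_{jh}\ge1]\le\Lambda Z_{b-e_h}/Z_b$. Adding the used and unused amounts gives
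$$b_h\le n(1+\Delta\Lambda)Z_{b-e_h}/Z_b.$$
By iteration, $Z_{d'-a}/Z_{d'}\ge q_a(d')(1+\Delta\Lambda)^{-\Delta}$. Since $\rho_i(0)=\mathbb E_\rho\kappa_0\ge1/(C\Lambda)$,
$$\rho_i(a)=\rho_i(0)\,r_a\,Z_{d'-a}/Z_{d'}\ge q_a(d')/(C\Lambda^{\Delta+2}).$$
Substituting Steps 3 and 4 into (14) proves (13). ■

Let $x-e_{ih}$ denote $x$ with one unit of resource $h$ removed from $x_i$. Define
$$\mathcal D_i(f)=\sum_h\ \sum_{x:\,x_{ih}\ge1}\pi(x)\Big(\sqrt{f(x)}-\sqrt{f(x-e_{ih})}\Big)^2.$$

*Lemma A.4:* Every $f\ge0$ satisfies $\operatorname{Ent}_\pi f\le C\Lambda^C\log(2n)\sum_i\mathcal D_i(f)$. ▲

*Proof:* Let $E_r$ be the average of $\mathbb E_\pi\operatorname{Ent}_If$ over all sets $I$ of size $r$. Then $E_0=0$ and $E_n=\operatorname{Ent}_\pi f$.

*Step 1: Small sets.* Let $|I|\le\gamma$ and $\rho=\pi_{I,d'}$. This law has at most $C$ states, and each state reaches $0$ by at most $\gamma\Delta$ removals of a unit. For each removal,
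$$1/(\Lambda n)\le\rho(x)/\rho(x-e_{ih})\le\Lambda\Delta.$$
Hence $\log(1/\min\rho)\le C(\beta+\log 2n)$.

Apply (3), and bound $\operatorname{Var}_\rho\sqrt f$ by $\mathbb E_\rho(\sqrt{f(x)}-\sqrt{f(0)})^2$. Then use Cauchy–Schwarz along a path of removals, on which every state has probability at least $\rho(x)/(\Lambda\Delta)^{\gamma\Delta}$. This gives $\mathbb E_\pi\operatorname{Ent}_If\le C\Lambda^C\log(2n)\sum_{i\in I}\mathcal D_i(f)$. Averaging over $I$,
$$nE_r\le C\Lambda^C\log(2n)\sum_i\mathcal D_i(f)\qquad\text{for }r\le\min(n,\gamma).\tag{15}$$

*Step 2: Large sets.* By the chain rule, $E_r-E_{r-1}$ is the average, over $|I|=r$ and $i\in I$, of the entropy of the $i$th marginal conditional on the bundles outside $I$. Lemma A.3 and homogeneity therefore give
$$0\le E_r-E_{r-1}\le\min\Big\{\frac\gamma rE_r,\ \ 2E_1+\frac MnE_r\Big\}.\tag{16}$$
For $\gamma\le r\le n$, the first bound telescopes to
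$$E_n\le\binom n\gamma\binom r\gamma^{-1}E_r\le(en/r)^\gamma E_r.\tag{17}$$

If $n\le\gamma$, then (15) already proves the lemma. If $\gamma<n<2\gamma M$, use (17) with $r=\gamma$ and then (15).

Otherwise let $r=\lfloor n/(2M)\rfloor$, so that $r\ge\max\{\gamma,n/(4M)\}$. Summing the second bound in (16) gives $E_r\le2rE_1+E_r/2$, so $E_r\le4nE_1$. By (17), $E_n\le4(4eM)^\gamma nE_1$. Since $\gamma$ depends only on $m$ and $\Delta$, (15) completes the proof. ■

*Proof of Lemma 4:* Drop the index $k$ and put $f=\mu/\Pi$. By (8), minimizing over $\sigma(\xi)$ for each $\xi$ gives
$$v^2=n\sum_{\xi\in\Omega'}\Pi(\xi)\operatorname{Var}_{i\sim p}\sqrt{f(\xi\oplus i)}.\tag{18}$$
Let $\bar f(x)=\mathbb E_\Pi[f\mid x]$. The chain rule gives
$$D(\mu\|\Pi)=\mathbb E_\pi\operatorname{Ent}_{\Pi(\cdot|x)}f+\operatorname{Ent}_\pi\bar f.$$

Given $x$, label the surplus units. Their positions are independent with law $p$, and $\min p\ge\delta/n$. Apply (4) over the units and then (3) to each unit. After summation over the units, the remaining state $\xi$ has weight $\sum_i\hat\Pi(\xi,i)=n\Pi(\xi)$. By (18), the first term is at most $(2+\log(n/\delta))v^2$.

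For the second term, let $x_{ih}\ge1$. Draw $s$ from $\Pi(\cdot|x)$ and, independently, $j$ from $p$. Put $\xi=(x-e_{ih},s)\in\Omega'$. Three facts hold:

- The state $\xi\oplus i$ has the same holdings as $(x,s)$, so $f(\xi\oplus i)=f(x,s)$.
- The state $\xi\oplus j$ has law $\Pi(\cdot\mid x-e_{ih})$.
- By (7), $\Pi(x,s)\le\Lambda\Pi(\xi)$.

For fixed $i$, the map $(x,s,h)\mapsto\xi$ is injective. The inequality $(\sqrt{\mathbb EX}-\sqrt{\mathbb EY})^2\le\mathbb E(\sqrt X-\sqrt Y)^2$ now yields
$$\sum_i\mathcal D_i(\bar f)\le\Lambda\sum_\xi\Pi(\xi)\sum_{i,j}p_j\Big(\sqrt{f(\xi\oplus i)}-\sqrt{f(\xi\oplus j)}\Big)^2\le\frac{2\Lambda}\delta v^2.$$
The last step uses $1\le np_i/\delta$ and (18). Lemma A.4 completes the proof. ■

*Proof of Lemma 5:* Let $0<\eta\le1$, and let $S,S'$ be integer vectors in $[0,n\Delta]^m$. Raising a coordinate by $r$ multiplies $\psi$ by at most $n^r/r!\le\eta^{-r}e^{\eta n}$. Lowering it by $r$ multiplies $\psi$ by at most $\Delta^r$. Thus
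$$\psi(S)/\psi(S')\le e^{m\eta n}(\Delta/\eta)^{\|S-S'\|_1}.\tag{19}$$
Taking $\eta=1$ and any minimizer $x^*$, we obtain
$$\mathbb E_\pi e^{\beta(F-F^*)}\le\sum_x\frac{\psi(S(x))}{\psi(S(x^*))}\le e^{Cn}.$$
Jensen's inequality gives the first claim.

Now let the costs be $B$-level, and put $J=B(F-F^*)$ and $b=\beta/B$. Suppose that $J(x)=j\ge1$. Choose a minimizer $x^*$ that differs from $x$ at the fewest agents, and apply Lemma A.1(b) from $x^*$ to $x$. Switching one group gives a feasible allocation closer to $x$, so it raises the cost by at least $1/B$. These increases sum to $j/B$. Hence $x$ differs from $x^*$ at no more than $Lj$ agents.

The number of allocations this close to a given minimizer is at most
$$\sum_{r\le Lj}\binom nr|\mathcal A|^r\le e^{\eta n}(|\mathcal A|/\eta)^{Lj}.$$
Each of them has $\|S(x)-S(x^*)\|_1\le2\Delta Lj$. Use (19) and $\Delta\le|\mathcal A|$ to compare $\pi(x)$ with $\pi(x^*)$, and sum over the minimizers. This gives
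$$\pi(J=j)\le e^{(m+1)\eta n-bj}(|\mathcal A|/\eta)^{3\Delta Lj}.$$

Choose $\eta=|\mathcal A|e^{-b/(6\Delta L)}$. If this exceeds one, the claim follows from $F-F^*\le n$. Otherwise $b\ge1$ and $\pi(J=j)\le e^{(m+1)\eta n-bj/2}$. This is at most $e^{-bj/4}$ when $j\ge4(m+1)\eta n$. Therefore
$$\mathbb E_\pi F-F^*\le\mathbb E_\pi J\le4(m+1)\eta n+\sum_{j\ge1}je^{-bj/4}\le Cne^{-c\beta/B}.\quad■$$
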